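# Hidden Potentials for Asymmetric Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Jacobian of the problem function is asymmetric, a variational inequality comes with no objective function for an algorithm to decrease. We show that a substitute exists. Suppose the problem has a solution and the numerical range of the Jacobian always lies in a sector of half-angle $\theta<\pi/2$. Then some potential $V$, vanishing exactly at the solutions, satisfies $\|\nabla V-f\|\le\sin\theta\,\|f\|$ almost everywhere in the interior of the feasible set. The constant is best possible and does not depend on the dimension or the conditioning. If $\theta\le\pi/4$, as happens when the Jacobian and its square are positive semidefinite, $V$ also satisfies the subgradient inequality of convex analysis with relative error $\sin\theta$.

For problems with a bounded solution set, we deduce global convergence results. If $f$ is Lipschitz, and either $\theta\le\pi/4$ or the problem is unconstrained, then short-step linear approximation methods converge with arbitrarily changing symmetric matrices whose eigenvalues lie in $[m,M]$, provided that $M/m<\cot^2(\theta/2)$. This threshold is sharp. For unconstrained problems, steepest descent converges if its line search stops at a suitable angle. With an exact line search it can cycle, even when the Jacobian and its square are uniformly positive definite.

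*Subject Classification:* Programming, Nonlinear, Theory: Potentials and Descent Methods for Variational Inequalities. Mathematics, Functions: Sectorial Maps.

## 1 Introduction

Given a nonempty closed convex set $K\subseteq R^n$ and a map $f$ that is continuously differentiable on an open set containing $K$, we study the problem

$$VI(f,K):\quad \text{find } x^{opt}\in K \text{ with } f(x^{opt})^t(x-x^{opt})\ge 0\ \text{ for all } x\in K. \tag{1}$$

If the Jacobian $\nabla f$ is symmetric and positive semidefinite, (1) is a convex program. Its objective function gives algorithms great freedom. They can change the metric at every step, make relative errors, or use line searches, because the analysis needs only a sufficient decrease of the objective.

Asymmetry removes the objective function. Magnanti and Perakis [15] examine what can take its place: the theorems of Banach, Baillon and Opial, and their own orthogonality theorem, whose second part requires a potential that must be found separately. They also ask how asymmetric the Jacobian can be, and they study the condition, due to Hammond and Magnanti [10], that the Jacobian and its square be positive (semi)definite. For positive definite matrices, this condition gives the convergence of steepest descent on affine systems, but only local convergence on nonlinear ones [10].

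Other work retains parts of the symmetric theory. The results of Dafermos [6] and of Pang and Chan [16] on general iterative schemes use norm conditions that lead to contractions. Fukushima's merit function [9] supplies descent for a direction defined by a fixed metric. Combettes and Vũ [5] allow a variable metric under a summability condition on its changes. Solodov and Svaiter [19] allow relative errors in proximal steps by adding a correction step. More recently, Hough [12] has treated the Frank-Wolfe method with vanishing steps, and Lee, Ryu and Yun [14] have exploited a given decomposition of $f$ into a gradient and a monotone remainder.

In this paper we show that the objective function itself survives asymmetry. We measure the asymmetry by an angle $\theta$, with $\theta=0$ in the symmetric case and $\theta\le\pi/4$ under the squared Jacobian condition. Our main result, the *potential theorem*, says that for $\theta<\pi/2$ the map $f$ of a solvable problem is a gradient up to the relative error $\sin\theta$. The potential depends on the problem and the norm but not on the algorithm, and no algorithm needs to evaluate it. For nonsingular affine systems, the result is a consequence of the polar decomposition of a matrix [11]. To our knowledge it is new for nonlinear maps.

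Section 2 proves the potential theorem. Section 3 applies it to three families of algorithms. Section 4 discusses the angle condition, shows that our thresholds for the potential and for the metrics are sharp, and shows that the local result of [10] has no global counterpart for exact line searches.

## 2 The Potential Theorem

We use the Euclidean norm and the following notions.

a. Let $0\le\theta<\pi/2$. A real matrix $J$ is **$\theta$-sectorial** [13] if, for every $\zeta\in\mathbb C^n$, the number $\zeta^*J\zeta$ lies in the closed sector $\{se^{i\phi}: s\ge0,\ |\phi|\le\theta\}$. These matrices form a closed convex cone containing all symmetric positive semidefinite matrices. The map $f$ is $\theta$-sectorial if $\nabla f(x)$ is $\theta$-sectorial for all $x\in K$. Such a map is monotone.

b. With $N_K$ the normal cone of $K$, let
$$T(x)=f(x)+N_K(x),\qquad r(x)=\min\{\|g\|:g\in T(x)\}\qquad(x\in K).$$
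The **residual** $r$ vanishes exactly on the solution set $X^{opt}$, and $r=\|f\|$ in the interior of $K$. For monotone $f$, the operator $T$ is maximal monotone [18]. Its graph is therefore closed, and $r$ is lower semicontinuous.

Every $\theta$-sectorial matrix satisfies

$$2\cos\theta\; w^tJv\le v^tJv+w^tJw\qquad\text{for all } v,w\in R^n. \tag{2}$$

To see this, add a small multiple of $I$, so that the symmetric part $S$ of $J$ is positive definite. Then $J=S^{1/2}(I+B)S^{1/2}$ with $B$ skew-symmetric and $\|B\|\le\tan\theta$. Hence $\|I+B\|\le1/\cos\theta$, which gives (2).

**The Potential Theorem**

*Suppose that $f$ is $\theta$-sectorial, $0\le\theta<\pi/2$, and that $VI(f,K)$ has a solution. Then some locally Lipschitz function $V:K\to[0,\infty)$ has the following properties.*

**I.** *For all $x\in K$ and $s>0$,*
$$s\cdot\min\{r(z):z\in K,\ \|z-x\|\le s\}\ \le\ \frac{V(x)}{\cos\theta}\ \le\ r(x)\,\mathrm{dist}(x,X^{opt}). \tag{3}$$
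*In particular, $V$ vanishes exactly on $X^{opt}$.*

**II.** *Along every Lipschitz path $\gamma:[0,1]\to K$,*
$$V(\gamma(1))-V(\gamma(0))\le\int_0^1\big[f(\gamma)^t\gamma'+\sin\theta\; r(\gamma)\|\gamma'\|\big]\,ds. \tag{4}$$
*In particular, $\|\nabla V(x)-f(x)\|\le\sin\theta\,\|f(x)\|$ at every interior point $x$ of $K$ at which $V$ is differentiable.*

**III.** *If $\theta\le\pi/4$, then for all $x,y\in K$ and all $g\in T(x)$,*
$$V(y)\ge V(x)+g^t(y-x)-\sin\theta\,\|g\|\,\|y-x\|. \tag{5}$$

We first construct the potential for a smooth problem without constraints. Call $F:R^n\to R^n$ *regular* if it is smooth, strongly monotone and $\theta$-sectorial, with bounded first and second derivatives. Let $\bar x$ be its zero, and define

$$W(x)=\inf\Big\{\sum_{k=0}^{N-1}\|F(x_k)\|\,\|x_k-x_{k+1}\|\ :\ N\ge0,\ x_0=x,\ x_N=\bar x\Big\}. \tag{6}$$

Thus $W(x)$ is the least cost of a chain from $x$ to the solution, when each step is charged at the residual of its starting point. Adding a step to the front of a chain shows that

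$$W(x)\le W(y)+\|F(x)\|\,\|x-y\|, \tag{7}$$

so $W$ is locally Lipschitz. A chain that leaves the ball of radius $s$ about $x$ has length at least $s$ up to its first exit. Therefore

$$W(x)\ge s\cdot\min_{\|z-x\|\le s}\|F(z)\|. \tag{8}$$

(This is trivial if the ball contains $\bar x$.) By (8) and strong monotonicity, $W$ grows at least quadratically.

The definition of $W$ involves only the *length* of $F$. The following lemma, which is the central step, shows that $W$ also recovers the *direction* of $F$ to within the angle $\theta$.

**Lemma 2.1:**

*Let $F$ be regular and let $\psi$ be continuously differentiable near $\hat x$. If $W-\psi$ has a local minimum at $\hat x$, then $p=\nabla\psi(\hat x)$ satisfies*
$$\|p\|\le\|F(\hat x)\|\qquad\text{and}\qquad F(\hat x)^tp\ge\cos\theta\,\|F(\hat x)\|^2. \tag{9}$$

**Proof:** For $y$ near $\hat x$, (7) gives $\psi(y)-\psi(\hat x)\le\|F(y)\|\,\|y-\hat x\|$. This proves the first inequality. In proving the second, we may assume that $\hat x\ne\bar x$. After subtracting $\|x-\hat x\|^2$ from $\psi$, we may also assume that $\hat x$ is the unique minimizer of $W-\psi$ on a closed ball $\mathcal B$, centered at $\hat x$, that excludes $\bar x$. Let $L>0$ bound both $\|\nabla F\|$ and the Lipschitz constant of $\nabla F$.

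*Step 1: an optimal chain.* For small $\eta>0$, put $a(x)=(\|F(x)\|^2+\eta^2)^{1/2}$. This function is smooth and $L$-Lipschitz. Minimize

$$\sum_{k=0}^{N-1}\big[a(x_k)\|x_k-x_{k+1}\|+\eta^8\big]-\psi(x_0) \tag{10}$$

over all $N$ and all chains with $x_0\in\mathcal B$ and $x_N=\bar x$. A bound on (10) bounds both $N$ and the length of the chain, so a minimizer exists. Its consecutive points are distinct, since deleting a repeated point saves $\eta^8$.

The minimum value is at least $W(x_0)-\psi(x_0)$. Its upper limit as $\eta\to0$ is at most $W(\hat x)-\psi(\hat x)$, by comparison with fixed chains from $\hat x$. Hence $x_0\to\hat x$, and the sum in (10) stays bounded. Write
$$F_k=F(x_k),\quad J_k=\nabla F(x_k),\quad a_k=a(x_k),\quad \ell_k=\|x_k-x_{k+1}\|.$$
Since $a_k\ge\eta$,

$$\sum_{k<N}(a_k+1)\ell_k=O(1/\eta). \tag{11}$$

Put $h_k=\ell_k/a_k$, $p_0=\nabla\psi(x_0)$ and $p_{k+1}=(x_k-x_{k+1})/h_k$, so that $\|p_{k+1}\|=a_k$. For small $\eta$ the point $x_0$ is interior to $\mathcal B$. Differentiating (10) with respect to $x_k$ then gives

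$$p_k=p_{k+1}+h_kJ_k^tF_k\qquad(0\le k<N). \tag{12}$$

*Step 2: the weights drop slowly.* We claim that

$$a_{k-1}\le a_k+\delta\quad(1\le k\le N),\qquad\text{where } \delta=2\sqrt L\,\eta^4. \tag{13}$$

Suppose that $\Delta=a_{k-1}-a_k>0$. Then $\ell_{k-1}\ge\Delta/L$. Insert a new point on the segment $[x_{k-1},x_k]$ at distance $\Delta/(2L)$ from $x_k$. Its weight is at most $a_{k-1}-\Delta/2$, so (10) changes by at most $\eta^8-\Delta^2/(4L)$. Optimality gives $\Delta\le\delta$.

*Step 3: a nearly monotone quantity.* Let $q_k=F_k^tp_k-\cos\theta\,\|p_k\|^2$. By (12), for $1\le k<N$,

$$q_k-q_{k+1}=(F_k-F_{k+1})^tp_{k+1}+h_kF_k^tJ_kF_k-\cos\theta\,\big(\|p_k\|^2-\|p_{k+1}\|^2\big). \tag{14}$$

We bound the right side in two ways. Its first two terms are nonnegative by monotonicity. Since $\|p_k\|=a_{k-1}$ and $\|p_{k+1}\|=a_k$, (13) gives
$$q_k-q_{k+1}\ge-\delta(2a_k+\delta).$$
On the other hand, Taylor's theorem and (12) give
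$$(F_k-F_{k+1})^tp_{k+1}\ge h_k\,p_{k+1}^tJ_kp_{k+1}-\tfrac L2a_k\ell_k^2,$$
$$\|p_k\|^2-\|p_{k+1}\|^2\le2h_kF_k^tJ_kp_{k+1}+L^2\ell_k^2.$$
When we substitute these into (14), the terms with the factor $h_k$ have a nonnegative sum, by (2) with $v=p_{k+1}$ and $w=F_k$. Therefore
$$q_k-q_{k+1}\ge-\big(\tfrac L2a_k+L^2\big)\ell_k^2.$$

The smaller of two nonnegative numbers is at most their geometric mean. So, for $\delta\le1$ and a constant $C$ that depends only on $L$,
$$q_k-q_{k+1}\ge-C\sqrt\delta\,(a_k+1)\ell_k.$$
Because $\sqrt\delta=O(\eta^2)$, summing and using (11) gives $q_1\ge q_N-O(\eta)$. Moreover, $F_N=0$ and $a_N=\eta$, so (13) gives $q_N\ge-(\eta+\delta)^2$. Thus $q_1\ge-O(\eta)$.

Finally, (12) and monotonicity give
$$F_0^tp_0\ge F_0^tp_1\ge F_1^tp_1=q_1+\cos\theta\;a_0^2\ge\cos\theta\,\|F_0\|^2-O(\eta).$$
Letting $\eta\to0$ completes the proof. □

The next lemma turns this local information into an inequality between distant points.

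**Lemma 2.2:**

*Let $F$ be regular, with $\theta\le\pi/4$. Then for all $x,y\in R^n$,*
$$\cos\theta\,[W(y)-W(x)]\ge F(x)^t(y-x)-\sin\theta\,\|F(x)\|\,\|y-x\|.$$

**Proof:** Fix $x$ and let $g=F(x)$. If $g=0$, then $W(x)=0$ and the claim is clear. Otherwise, for $z\neq0$ let $\alpha\in[0,\pi]$ be the angle between $z$ and $g$. Put $\Phi(z)=\|g\|\,\|z\|\,\varphi(\alpha)$ and $\Phi(0)=0$, where

$$\varphi(\alpha)=\begin{cases}(\cos\alpha-\sin\theta)/\cos\theta,&0\le\alpha\le\pi/2-\theta,\\ \cos(\alpha+\theta),&\pi/2-\theta\le\alpha\le\pi-\theta,\\ -1,&\pi-\theta\le\alpha\le\pi.\end{cases}$$

The first two pieces have the same value and slope at their junction. So $\Phi$ is continuous, and it is continuously differentiable where $z\ne0$ and $\alpha<\pi-\theta$. Also, $\cos\theta\,\varphi(\alpha)\ge\cos\alpha-\sin\theta$ for all $\alpha$. On the second piece the difference is $\sin\theta\,(1-\sin(\alpha+\theta))$, and on the third piece $\cos\alpha\le-\cos\theta$. It therefore suffices to prove that $W(y)-\Phi(y-x)\ge W(x)$ for all $y$.

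Suppose this fails. Since $W$ grows quadratically, $W(y)-\Phi(y-x)$ attains a minimum smaller than $W(x)$ at some point $y\ne x$. Let $z=y-x$ and $e=z/\|z\|$. Inequality (7) excludes $\alpha\ge\pi-\theta$. Hence Lemma 2.1 applies at $y$, with $p=\nabla\Phi(z)$.

Write $F(y)=\cos\theta\,p+u$. By (9), and because $\cos2\theta\ge0$,
$$\|u\|^2\le-\cos2\theta\,\|F(y)\|^2+\cos^2\theta\,\|p\|^2\le\sin^2\theta\,\|p\|^2,$$
$$u^tp\ge\cos\theta\,(\|F(y)\|^2-\|p\|^2)\ge0.$$

If $\alpha\le\pi/2-\theta$, then $\cos\theta\,p=g-\sin\theta\,\|g\|e$. Since $\cos\alpha\ge\sin\theta$, this gives $\|p\|\le\|g\|$. Consequently,
$$F(y)^te\le g^te-\sin\theta\,\|g\|+\|u\|\le g^te.$$

If $\pi/2-\theta<\alpha<\pi-\theta$, then $\|p\|=\|g\|$, and the angle between $p$ and $e$ is $\alpha+\theta>\pi/2$. Decomposing $e$ along $p$ and orthogonally to $p$, and using $u^tp\ge0$, gives $u^te\le\sin\theta\,\|g\|\sin(\alpha+\theta)$. Consequently,
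$$F(y)^te\le\|g\|\,[\cos\theta\cos(\alpha+\theta)+\sin\theta\sin(\alpha+\theta)]=g^te.$$

In both cases $[F(y)-F(x)]^t(y-x)\le0$, which contradicts strong monotonicity. □

To handle the constraints, we use the Yosida approximation $T_\lambda=(I-(I+\lambda T)^{-1})/\lambda$. The following facts are standard [3, Chapter II].

- The resolvent $(I+\lambda T)^{-1}$ is nonexpansive, and $T_\lambda$ is $1/\lambda$-Lipschitz on $R^n$.
- $T_\lambda(z)\in T(z-\lambda T_\lambda(z))$ for all $z$, and $T_\lambda(x+\lambda g)=g$ whenever $g\in T(x)$.
- For $x\in K$, $\|T_\lambda(x)\|\le r(x)$, and $T_\lambda(x)$ tends to the element of least norm in $T(x)$ as $\lambda\to0$.

**Lemma 2.3:**

*If $f$ is $\theta$-sectorial, then $\nabla T_\lambda(z)$ is $\theta$-sectorial for almost every $z\in R^n$.*

**Proof:** Let $\Pi$ be the projection onto $K$. Put $x(z)=(I+\lambda T)^{-1}z$ and $u(z)=x(z)+T_\lambda(z)-f(x(z))$. Then $u(\cdot)$ is locally Lipschitz, $x(z)=\Pi(u(z))$, and $z$ is the image of $u(z)$ under the locally Lipschitz map
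$$u\mapsto\Pi(u)+\lambda[f(\Pi(u))+u-\Pi(u)].$$
Such a map takes null sets to null sets. By Rademacher's theorem, for almost every $z$ the map $u(\cdot)$ is differentiable at $z$ and $\Pi$ is differentiable at $u(z)$. Since $\Pi$ is the nonexpansive gradient of a convex function, $P=\nabla\Pi(u(z))$ is symmetric with eigenvalues in $[0,1]$.

Given $\zeta\in\mathbb C^n$, let $v=\nabla u(z)\zeta$, $\xi=Pv$ and $w=\nabla T_\lambda(z)\zeta$. The chain rule gives $w=\nabla f(x(z))\xi+(I-P)v$ and $\zeta=\xi+\lambda w$. Therefore
$$\zeta^*w=\xi^*\nabla f(x(z))\xi+v^*P(I-P)v+\lambda\|w\|^2,$$
and each of the three terms lies in the sector. □

**Proof of the Potential Theorem:** Fix a solution $\bar x$. Let $\tilde T_\lambda$ be the convolution of $T_\lambda$ with a smooth probability density supported in the ball of radius $\lambda^2$ about the origin, and put
$$F_\lambda(z)=\tilde T_\lambda(z)-\tilde T_\lambda(\bar x)+\lambda(z-\bar x).$$
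By Lemma 2.3, $F_\lambda$ is regular. Its zero is $\bar x$, and

$$\|F_\lambda(z)-T_\lambda(z)\|\le\lambda(2+\|z-\bar x\|). \tag{15}$$

Let $W_\lambda$ be its potential (6). We have $W_\lambda(\bar x)=0$ and $\|T_\lambda\|\le r\le\|f\|$ on $K$. So, by (7) and (15), the functions $W_\lambda$, $\lambda\le1$, are uniformly Lipschitz on bounded subsets of $K$. Along some sequence $\lambda\to0$ they converge on $K$ to a locally Lipschitz function $W_0\geq0$. We take $V=\cos\theta\,W_0$.

**I.** In the limit, (7) gives $W_0(x)\le W_0(y)+r(x)\|x-y\|$ on $K$. Taking $y=\bar x$ shows that $W_0$ vanishes on $X^{opt}$. Taking for $y$ the solution nearest to $x$ then gives the upper bound.

For the lower bound, let $z_\lambda$ minimize $\|F_\lambda\|$ on the ball of radius $s$ about $x$. Then $\|F_\lambda(z_\lambda)\|\le\|F_\lambda(x)\|$ is bounded, so along a subsequence $z_\lambda\to z$ and $F_\lambda(z_\lambda)\to g$. By (15) and the closedness of the graph of $T$, we have $z\in K$ and $g\in T(z)$. Now (8) gives $W_0(x)\ge s\|g\|\ge s\,r(z)$. As $r$ is lower semicontinuous, $V$ is positive off $X^{opt}$.

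**II.** At each point where $W_\lambda$ is differentiable, some continuously differentiable function touches it from below [7, §10.1.2]. Hence $p=\nabla W_\lambda$ satisfies (9) almost everywhere, and so
$$\|\cos\theta\,\nabla W_\lambda-F_\lambda\|^2\le(\cos^2\theta-2\cos^2\theta+1)\|F_\lambda\|^2=\sin^2\theta\,\|F_\lambda\|^2.$$
By Fubini's theorem, we can integrate this bound along almost every translate of $\gamma$. By continuity, the resulting inequality holds for $\gamma$ itself:
$$\cos\theta\,[W_\lambda(\gamma(1))-W_\lambda(\gamma(0))]\le\int_0^1\big[F_\lambda(\gamma)^t\gamma'+\sin\theta\,\|F_\lambda(\gamma)\|\,\|\gamma'\|\big]\,ds.$$
As $\lambda\to0$, $F_\lambda(\gamma(s))$ converges boundedly to the element of least norm in $T(\gamma(s))$. This element differs from $f(\gamma(s))$ by a normal vector, which is orthogonal to $\gamma'(s)$ at every $s\in(0,1)$ where the derivative exists. This proves (4). The gradient bound follows by applying (4) to short segments.

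**III.** Let $x_\lambda=x+\lambda g$. Then $F_\lambda(x_\lambda)\to g$ by (15), and $W_\lambda(x_\lambda)-W_\lambda(x)\to0$ by (7). Apply Lemma 2.2 to $x_\lambda$ and $y$, and pass to the limit. □

**Remarks:**

1. For $\theta=0$, (5) is the subgradient inequality, and $V$ is the convex objective minus its optimal value.

2. Sectoriality is preserved by the change of variables $f\mapsto B^tf(B\,\cdot)$. The theorem therefore holds, with the same $\theta$, in every norm $\|\cdot\|_G$ defined by a symmetric positive definite matrix, if $f$, $g$ and $r$ are measured in the dual norm.

3. Suppose that $K=R^n$ and $f(x)=Jx$, where $J$ is nonsingular with polar decomposition $J=U(J^tJ)^{1/2}$. The eigenvalues of $U$ lie in the sector [11], so $\|\cos\theta\,U^t-I\|\le\sin\theta$. Hence $\frac12\cos\theta\;x^t(J^tJ)^{1/2}x$ satisfies (4) and (5). The theorem is a nonlinear form of this fact.

4. The construction borrows several ideas. Rockafellar [17] builds the potential of a cyclically monotone operator from chains. Least-action potentials appear in the theory of Freidlin and Wentzell [8]. That the length of its gradient determines a smooth convex function that is bounded below, up to a constant, is shown in [2]. The use of touching functions comes from the theory of viscosity solutions [7].

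## 3 The Descent Theorem

We apply the potential theorem to three families of algorithms. In each, $x^0\in K$ is arbitrary and $d^k=x^k-x^{k+1}$.

(A) **Steps satisfying an angle condition.** Here $\theta\le\pi/4$. For fixed $\sigma>\sin\theta$ and $\tau>0$, the next iterate is any $x^{k+1}\in K$ for which some $g\in T(x^{k+1})$ satisfies
$$g^td^k\ge\sigma\|g\|\,\|d^k\|\qquad\text{and}\qquad\|d^k\|\ge\tau\|g\|.$$

(B) **Linear approximation methods.** Here $f$ is $L$-Lipschitz on $K$, and either $\theta\le\pi/4$ or $K=R^n$. The iterate $x^{k+1}\in K$ solves
$$[\rho f(x^k)+A_k(x^{k+1}-x^k)]^t(z-x^{k+1})\ge0\qquad\text{for all } z\in K. \tag{16}$$
The $A_k$ are arbitrary symmetric matrices with eigenvalues in a fixed interval $[m,M]$, $m>0$, and they may depend on the whole history. We require
$$M/m<\cot^2(\theta/2), \tag{17}$$
which is no restriction if $\theta=0$. Equivalently, $\sigma=2\sqrt{mM}/(m+M)$ exceeds $\sin\theta$. The step satisfies $0<\rho\le m(\sigma-\sin\theta)/(4L)$.

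(C) **Steepest descent with an angle line search.** Here $K=R^n$ and $\sin\theta<\sigma<1$. The method remains at $x^k$ if $f(x^k)=0$. Otherwise, $x^{k+1}$ is the first point $z$ on the ray from $x^k$ in the direction $-f(x^k)$ at which
$$f(z)^tf(x^k)=\sigma\,\|f(z)\|\,\|f(x^k)\|. \tag{18}$$
Setting $\sigma=0$ in (18) would give the exact line search of [10].

**The Descent Theorem**

*Suppose that $f$ is $\theta$-sectorial and that $X^{opt}$ is nonempty and bounded. Under the conditions stated for it, each of the methods (A), (B) and (C) has the following properties.*

**I.** *The iterates are bounded and $\mathrm{dist}(x^k,X^{opt})\to0$. If the solution is unique, the entire sequence converges to it.*

**II.** *$V(x^k)=O(1/k)$ and $\min_{j\le k}r(x^j)=O(1/k)$.*

**III.** *If $r(x)\ge\mu\,\mathrm{dist}(x,X^{opt})$ on $K$ for some $\mu>0$, as holds when $f$ is strongly monotone, then $\mathrm{dist}(x^k,X^{opt})\to0$ geometrically.*

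**Proof:** We first show that $V$ has compact level sets. Suppose that $\|z_j\|\to\infty$, $g_j\in T(z_j)$ and $g_j\to0$. We may assume that $z_j/\|z_j\|\to e$. Monotonicity gives $h^te\le0$ whenever $h\in T(y)$. Hence $h^t(y-x^{opt}-se)\ge0$ for all such $y,h$ and all $s\ge0$. By maximality, the whole ray $x^{opt}+se$ consists of solutions, a contradiction. So $r$ is bounded away from zero outside some ball, and (3) with $s=\|x\|/2$ shows that $V(x)\to\infty$ as $\|x\|\to\infty$.

Let $V_k=V(x^k)$ and $s_k=\min\{r(x^k),r(x^{k+1})\}$. We claim that for each method, some constant $c>0$ satisfies

$$V_k-V_{k+1}\ge c\,s_k^2\qquad\text{for all }k. \tag{19}$$

For (A), apply (5) with $x=x^{k+1}$ and $y=x^k$. This gives (19) with $c=(\sigma-\sin\theta)\tau$.

For (B), let $u=A_kd^k/\rho$. The Kantorovich inequality gives $u^td^k\ge\sigma\|u\|\,\|d^k\|$. Thus every vector $h$ with $\|h-u\|\le L\|d^k\|$ satisfies
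$$h^td^k-\sin\theta\,\|h\|\,\|d^k\|\ge(\sigma-\sin\theta)\|u\|\,\|d^k\|-2L\|d^k\|^2\ge\frac{m(\sigma-\sin\theta)}{2\rho}\|d^k\|^2. \tag{20}$$
By (16), the vector $g=u+f(x^{k+1})-f(x^k)$ belongs to $T(x^{k+1})$. If $\theta\le\pi/4$, take $h=g$ and use (5). If $K=R^n$, then $u=f(x^k)$, so we can take $h=f(z)$ at each point $z$ of the step and use (4). In either case $V_k-V_{k+1}$ is at least the right side of (20). Since $r(x^{k+1})\le\|g\|\le2M\|d^k\|/\rho$, (19) follows.

For (C), until (18) first holds, (4) shows that $V$ decreases along the ray at a rate of at least $(\sigma-\sin\theta)\|f\|$ per unit length. That part of the ray lies in the compact set $\{V\le V_0\}$, so $x^{k+1}$ exists. Let $L>0$ be a Lipschitz constant of $f$ on this set. By (18),
$$\|f(x^{k+1})-f(x^k)\|\ge\sqrt{1-\sigma^2}\,\|f(x^k)\|.$$
So the step has length at least $\ell=\sqrt{1-\sigma^2}\,\|f(x^k)\|/L$. Therefore
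$$V_k-V_{k+1}\ge(\sigma-\sin\theta)\int_0^\ell(\|f(x^k)\|-Ls)\,ds\ge\frac{(\sigma-\sin\theta)\sqrt{1-\sigma^2}}{2L}\,\|f(x^k)\|^2.$$

What remains is the usual analysis of a descent method (see, for example, [1]). Let $R>0$ bound $\mathrm{dist}(\cdot,X^{opt})$ on $\{V\le V_0\}$. By (3) and $V_{k+1}\le V_k$, we have $V_{k+1}\le Rs_k$. Hence $V_k-V_{k+1}\ge cV_{k+1}^2/R^2$. As long as $V_{k+1}>0$, considering separately the cases $V_{k+1}\ge V_k/2$ and $V_{k+1}<V_k/2$ gives
$$\frac1{V_{k+1}}-\frac1{V_k}\ge\min\Big\{\frac c{2R^2},\frac1{V_0}\Big\}.$$
Thus $V_k=O(1/k)$. This proves I, because $V$ is continuous, has compact level sets, and vanishes only on $X^{opt}$. Summing (19) from $k$ to $2k-1$ gives $ck\min_{k\le j<2k}s_j^2\le V_k$, which completes II.

Under the hypothesis of III, (3) gives
$$\tfrac14\mu\cos\theta\;\mathrm{dist}(x,X^{opt})^2\le V(x)\le r(x)^2/\mu.$$
Then (19) gives $V_{k+1}\le V_k/(1+c\mu)$, and III follows. □

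**Remarks:**

1. Family (B) includes the projection, linearized Jacobi and symmetric quasi-Newton methods, whenever their matrices satisfy (17). It imposes no relation between $A_k$ and $A_{k+1}$, and (17) does not involve the conditioning of $f$. Under the squared Jacobian condition, every ratio $M/m<3+2\sqrt2$ is admissible.

2. Family (A) includes inexact proximal steps with $\|\lambda_kg-d^k\|\le\epsilon\|d^k\|$, where $g\in T(x^{k+1})$, $\inf_k\lambda_k>0$ and $\epsilon<\cos\theta$. For $\theta\le\pi/4$ and a nonempty bounded solution set, these steps therefore approach the solution set without the correction used in [19].

## 4 On the sectoriality condition

### 4.1 Some known results

The following facts are standard or immediate. We include short proofs.

**Proposition 4.1:**

*(i) If $J$ and $J^2$ are positive semidefinite, then $J$ is $\pi/4$-sectorial.*

*(ii) If $v^tJv\ge\mu\|v\|^2$ for all $v$, with $\mu>0$, and $\|J\|\le L$, then $J$ is $\arccos(\mu/L)$-sectorial.*

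*(iii) If $f$ is $\theta$-sectorial and $\|\nabla f\|\le L$ on $K$, then $f$ is strongly-f-monotone in the sense of [15]:*
$$[f(x)-f(y)]^t(x-y)\ge\frac{\cos^2\theta}{L}\|f(x)-f(y)\|^2\qquad\text{for all }x,y\in K.$$

**Proof:** (i) Let $S$ and $B$ be the symmetric and skew-symmetric parts of $J$. Then $v^tJ^2v=\|Sv\|^2-\|Bv\|^2$, so $B^tB\preceq S^2$. The matrix square root is monotone, and hence $\pm iB\preceq(B^tB)^{1/2}\preceq S$.

(ii) For a unit vector $\zeta$, we have $\mathrm{Re}\,\zeta^*J\zeta\ge\mu$ and $|\zeta^*J\zeta|\le L$.

(iii) Let $J$ be the average of $\nabla f$ on $[y,x]$. Apply (2) with $v=x-y$ and $w=(\cos\theta/L)Jv$, and use $w^tJw\le L\|w\|^2$. □

The angle does not increase if we add the gradient of a smooth convex function to $f$, or replace $f$ by $B^tf(B\,\cdot)$ for any matrix $B$. In the traffic equilibrium problem, for example, the path cost function inherits the angle of the link cost function, whatever the size of the network.

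### 4.2 Sharpness, Necessity, and Exact Line Searches

*Can the thresholds be improved?* A planar example shows that they cannot. We identify $R^2$ with $\mathbb C$.

**Proposition 4.2:**

*Let $0<\theta<\pi/2$, $K=\mathbb C$ and $f(x)=e^{i\theta}x$. Then no function satisfies (4) with a constant smaller than $\sin\theta$. If $M/m\ge\cot^2(\theta/2)$, then for every $\rho>0$ and $x^0\ne0$, the method (16) diverges for some symmetric matrices $A_k$ with eigenvalues $m$ and $M$.*

**Proof:** On the clockwise unit circle, $f(\gamma)^t\gamma'=-\sin\theta\,\|f(\gamma)\|\,\|\gamma'\|$. This proves the first statement.

For the second, orient the eigenvectors of $A_k$ so that $A_k^{-1}$ turns $f(x^k)$ counterclockwise through the largest possible angle. This angle is $\arccos(2\sqrt{mM}/(m+M))$, which lies in $[\pi/2-\theta,\pi/2)$. Then $(x^k)^tA_k^{-1}f(x^k)\le0$, and so $\|x^{k+1}\|^2\ge(1+\rho^2/M^2)\|x^k\|^2$. □

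*Could a weaker condition on the Jacobian give the same potentials?* It cannot, if the conclusion is to hold for all feasible sets, constant terms and coordinates.

**Proposition 4.3:**

*Suppose that $f$ is monotone and that $\nabla f(\hat x)$ is not $\theta$-sectorial at some interior point $\hat x$ of $K$. Then, after an invertible linear change of variables, there is a compact convex set $K'\subseteq K$ containing $\hat x$ such that no function satisfies (4) for $VI(f-f(\hat x),K')$.*

**Proof:** Let $\zeta=v+iw$ violate the sector condition. By monotonicity, $v$ and $w$ are linearly independent. The matrix $J'=[v\ w]^t\nabla f(\hat x)[v\ w]$ has a positive semidefinite symmetric part $S'$, and a skew-symmetric part of norm $b>\tan\theta\sqrt{\det S'}$.

A change of basis of determinant one in this plane preserves $b$. It can make $S'$ a multiple of the identity if $S'$ is nonsingular, and arbitrarily small if $S'$ is singular. So, in a suitable basis, one orientation of the unit circle satisfies
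$$\oint\big[(J'\gamma)^t\gamma'+\sin\theta\,\|J'\gamma\|\,\|\gamma'\|\big]\,ds<0.$$
Choose coordinates of $R^n$ in which this basis is orthonormal. Let $K'$ be a small disc about $\hat x$ parallel to the plane. In its relative interior, the residual is the norm of the planar component of $f-f(\hat x)$. In the coordinates of the plane, that component is $J'(x-\hat x)+o(\|x-\hat x\|)$. Hence the right side of (4) is negative on a sufficiently small circle about $\hat x$, while the left side is zero. □

*Is the angle in the line search (18) needed?* For affine maps whose matrix and its square are positive definite, the exact search converges [10]. For nonlinear maps, arbitrarily little asymmetry can defeat it.

**Proposition 4.4:**

*For every $\epsilon\in(0,1)$, some smooth, strongly monotone map $f:R^2\to R^2$ has the following properties.*

*(i) At every point, the symmetric part $S$ and the skew-symmetric part $B$ of $\nabla f$ satisfy $\|B\|\le\epsilon\,\lambda_{\min}(S)$. In particular, $f$ is $\arctan\epsilon$-sectorial and $(\nabla f)^2$ is uniformly positive definite.*

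*(ii) Steepest descent with the exact line search $f(x^{k+1})^tf(x^k)=0$ has a cycle of length four. Neither the points of the cycle nor their average solve $f(x)=0$.*

**Proof:** The matrices satisfying the inequality in (i) form a closed convex cone $\mathcal C$. It is invariant under rotations of the coordinates and contains the symmetric positive semidefinite matrices. In the plane, the symmetric part of $(S+B)^2$ is $S^2-\|B\|^2I$. So the last claims in (i) follow from the first claim and strong monotonicity.

Let $\delta=\epsilon/4$, $\beta=\sqrt{1+\delta^2}$ and $\nu=(1,\beta)$. On the open first quadrant, define
$$f_0(x)=(\nu^tx)\,\nu-\max\{\delta x_2-x_1,0\}\,(1,\delta),$$
and extend $f_0$ to the other quadrants by $f_0(ix)=if_0(x)$. In the first quadrant, the Jacobian of $f_0$ is $\nu\nu^t$ on the sector $\Omega=\{x:x_1>\delta x_2>0\}$. On the remaining sector it is
$$\begin{bmatrix}2&\beta-\delta\\ \beta+\delta&1\end{bmatrix}.$$
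For this matrix, $\|B\|=\delta$ and $\lambda_{\min}(S)\ge\det S/\mathrm{tr}\,S=(1-\delta^2)/3\ge1/4$. Thus both Jacobians belong to $\mathcal C$.

The map $f_0$ is continuous except on the axes. At $(s,0)$, $s>0$, its limits from above and below are $s(1,\beta)$ and $s(1,\delta-\beta)$. The jump is a positive multiple of the normal, so it contributes a symmetric positive semidefinite measure to the distributional Jacobian. The other half-axes behave in the same way.

Let $f_1$ be the convolution of $f_0$ with a smooth radial probability density supported in the unit disc. Then $\nabla f_1\in\mathcal C$ everywhere and $f_1(ix)=if_1(x)$. Also, $f_1(x)=(\nu^tx)\nu$ at points of $\Omega$ farther than one unit from its boundary.

The vector $\nu$ lies in $\Omega$, and its polar angle exceeds $\pi/4$. For small $\mu>0$, the angle from $x$ to $(\nu^tx)\nu+\mu x$ therefore exceeds $\pi/4$ on rays of $\Omega$ near the $x_1$-axis. It is zero on the ray through $\nu$, so it equals $\pi/4$ on some ray of $\Omega$. Let $f_2(x)=f_1(x)+\mu x$, and choose $x^0$ far out on this ray. Then $f_2(x^0)=b(1+i)x^0$ for some $b>0$, and
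$$x^0-f_2(x^0)/b=-ix^0,\qquad f_2(-ix^0)=-if_2(x^0)\perp f_2(x^0).$$
By strong monotonicity, the exact line search has a unique solution. It therefore moves from $x^0$ to $-ix^0$. By symmetry, $x^k=(-i)^kx^0$ for all $k$.

The average of this cycle is the origin, which is the zero of $f_2$. To obtain $f$, add to $f_2$ a smooth map that is supported in the unit disc, is nonzero at the origin, and has a Jacobian of norm at most $\delta\mu$. Since $\delta\le\epsilon(1-\delta)$, the Jacobian of $f$ remains in $\mathcal C$. The map remains strongly monotone, the cycle is unchanged, and $f(0)\ne0$. □

Thus the entries for steepest descent and its averages under the squared Jacobian condition in Table I of [15] cannot be read as global statements about nonlinear maps. When the solution set is nonempty and bounded, the descent theorem restores global convergence under that condition for any $\sigma\in(1/\sqrt2,1)$ in (18).

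**Remark:**

Two questions remain. We do not know whether (5) can be achieved for $\pi/4<\theta<\pi/2$; the restriction enters only in Lemma 2.2. We also do not know whether the potential can always be chosen convex, as it can in Remark 3 of Section 2.

## Table

| Algorithm | Conditions on the problem | Conditions on the algorithm |
|---|---|---|
| Steps with an angle condition | $\theta\le\pi/4$ | $\sigma>\sin\theta$, $\tau>0$ |
| Inexact proximal steps | $\theta\le\pi/4$ | relative error $\epsilon<\cos\theta$, $\inf_k\lambda_k>0$ |
| Linear approximation | $f$ Lipschitz; $\theta\le\pi/4$ or $K=R^n$ | $M/m<\cot^2(\theta/2)$, short steps |
| Steepest descent | $K=R^n$ | line search (18), $\sin\theta<\sigma<1$ |

Table I. Algorithms covered by the descent theorem

*Notes:* In every row, $f$ is $\theta$-sectorial and the solution set is nonempty and bounded. Each threshold says that the angle of the algorithm and the angle of the problem add up to less than $\pi/2$. Conditions of this form are familiar from the small phase theorems of control theory [4].
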